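\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\dz}[1]{|#1|_{\mathbb Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Finite Sensing Forces Polynomial Worst-Case Conservatism in Decentralized Collision Avoidance for Planar Double Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the centralized safe region a controller with finite sensing range can retain. The setting is an arbitrary number of identical double integrators in the obstacle-free plane, with radius $r$, speed limit $v$, acceleration limit $a$, and large $s=v^2/(ar)$. The benchmark is a centralized planner whose agents are $\kappa$ times larger and whose speed and acceleration limits are divided by a fixed factor $\Lambda$. For every $\Lambda\geq1$, it is shown that no finite-range controller is safe on all states that the benchmark can handle unless $\kappa$ is at least of order $s^{1/13}$. This holds however large the range is, and with unlimited memory and messages exchanged once per sampling period. Conversely, for every $\Lambda>1$, a factor $\kappa$ of order $(s\ln s)^{1/4}$ is achieved by a state-only contingency maneuver whose range is proportional to the stopping distance. This maneuver needs a common frame and a common starting time, and it solves centralized planning problems on cells of bounded size. Every certificate based on disjoint safe sets requires $\kappa$ at least of order $s^{1/2}$. The bounds are worst-case and asymptotic, and the optimal exponent remains open.
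\end{abstract}

\section{Introduction}

A safety guarantee for a multi-agent system applies to a certain set of joint states. For a centralized planner, the largest such set is the viability kernel \cite{Aubin}, the complement of the inevitable collision states \cite{Fraichard}. A decentralized controller generally covers less, and the difference measures its conservatism. Since an agent can stop within a bounded distance, it is natural to expect that this difference becomes small once the sensing range is many times the stopping distance.

Reciprocal velocity obstacles \cite{ORCA} and barrier certificates \cite{Wang} use local information only. Guarantees for all future times are usually obtained from backup trajectories. These are either exchanged within a bounded range \cite{Bekris,R3R,Bodmer} or made compatible by a common rule \cite{Schildbach}. Studt and Schildbach confine the backups to disjoint safe sets \cite{SS1}, and they show that this can be done with finite sensing and state-only information \cite{SS2}, also in the form of a safety filter \cite{SS3}. Reducing conservatism is a stated objective of \cite{SS2}. Local approximations of a given centralized filter are studied in \cite{DallAnese}. These works analyze particular schemes. They leave open how much conservatism is due to the scheme and how much is due to finite sensing itself.

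Known limitations are of a different kind. Pairwise safety does not imply safety of a larger group \cite{Chen}. Deciding safety is computationally hard among moving obstacles \cite{Canny} and at intersections \cite{Colombo}. Homogeneous local controllers with relative measurements cannot make a disturbed platoon string stable \cite{Farnam}. None of these results bounds the loss of the best local controller when the model is exact, computation is free, and all agents cooperate in open space.

This paper bounds that loss from both sides for planar double integrators. The lower bound faces one main difficulty. Agents that are much smaller than the benchmark clearance have room to slip past one another, so a narrow passage cannot be built in the usual way. It is shown that fast, sparse streams of such agents nevertheless act as solid bodies, even though every member cooperates. Two streams can then be made to share a binary passing decision over an arbitrary distance.

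With $s=v^2/(ar)$ large and $\Lambda$ fixed, the contributions are the following:
\begin{itemize}
\item[C1] Every finite-range controller loses a clearance factor of order at least $s^{1/13}$ on some team, even against a benchmark with $\Lambda$ times weaker actuators (Theorem~\ref{thm:lower}).
\item[C2] The same loss applies to local safety filters and to local tests of viability (Corollaries~\ref{cor:filter} and~\ref{cor:test}).
\item[C3] For $\Lambda>1$, a state-only contingency maneuver, started simultaneously in a common frame, loses only $O((s\ln s)^{1/4})$ (Theorem~\ref{thm:upper}). No construction of disjoint safe sets achieves this (Proposition~\ref{prop:sets}).
\end{itemize}

Several ideas are borrowed. The final indistinguishability step is the one that rules out local two-coloring of a path \cite{Linial}. Forcing near-incidences by Fourier decay follows \cite{Mattila} and the high-low method, see \cite{CPZ}. One matrix estimate uses the factorization of the fast Fourier transform \cite{Cooley}. The upper bound follows the pattern of random delays and the local lemma in packet routing \cite{LMR}.

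\section{Preliminaries and Problem Statement}

\subsection{Notation and Agent Model}

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\mathbb Z_m^n:=\{m,\ldots,n\}$. Let $e(t):=\exp(2\pi\mathrm it)$ and $\dz{t}:=\dist(t,\mathbb Z)$. The symbol $\E$ denotes the uniform average over the indicated finite sets.

Each agent $i\in\{1,\ldots,M\}$ is a closed disc of radius $r$ with center $p_i(t)\in\mathbb R^2$ and state $(p_i,\dot p_i)$. A motion is \emph{admissible} if
\begin{equation}
\ddot p_i=u_i,\qquad \|u_i\|\leq a,\qquad \|\dot p_i\|\leq v .
\label{eq:dyn}
\end{equation}
It is \emph{collision-free} if $\|p_i(t)-p_j(t)\|>2r$ for all $i\neq j$ and all real $t\geq0$. The parameter
\[
s:=v^2/(ar)
\]
is twice the stopping distance in body radii.

\subsection{Standing Assumptions}

\begin{assumption}[Exact model]
The agents obey \eqref{eq:dyn}. There are no obstacles, disturbances, or measurement errors.
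\end{assumption}

\begin{assumption}[Finite-range information pattern]
\label{ass:info}
There are a range $R<\infty$ and a sampling period $T_s>0$, both independent of $M$. At each time $0,T_s,2T_s,\ldots$, every agent reads the absolute states, identifiers, and current memories of the agents within distance $R$. It then updates its memory and selects its input profile for the next period by an arbitrary rule, which may depend on $M$.
\end{assumption}

Reading memories allows messages of unlimited size. A controller is \emph{state-only} if it reads nothing but states. It is \emph{safe} on a set of joint states if the closed loop is admissible and collision-free from each of them.

\subsection{Conservatism}

\begin{definition}[Benchmark set]
For $\kappa>0$ and $\Lambda\geq1$, a \emph{benchmark motion} satisfies
\[
\|u_i\|\leq a/\Lambda,\quad \|\dot p_i\|\leq v/\Lambda,\quad \|p_i-p_j\|>2\kappa r
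\]
for all $t\geq0$ and $i\neq j$. The set $\mathcal V(\kappa,\Lambda)$ consists of the initial states of benchmark motions, for all finite $M$.
\end{definition}

Thus $\mathcal V(1,1)$ is the viability kernel, and larger $\kappa$ or $\Lambda$ handicaps the centralized planner. The problem is to estimate
\[
\kappa^*:=\inf\left\{\kappa\;\middle|\;
\begin{array}{l}\text{some finite-range controller}\\ \text{is safe on }\mathcal V(\kappa,\Lambda)\end{array}\right\}.
\]

Requiring disjoint balls whose radius is the stopping distance leads to $\kappa$ of order $s$. Other shapes of safe sets help only up to a point.

\begin{proposition}[Disjoint safe sets]
\label{prop:sets}
Suppose that every state in $\mathcal V(\kappa,\Lambda)$ admits pairwise disjoint sets $\mathcal S_i\subset\mathbb R^2$ and an admissible motion that keeps the body of agent $i$ in $\mathcal S_i$ for all $t\geq0$. Then $\kappa\geq\sqrt s/(2\Lambda)$.
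\end{proposition}

\begin{proof}
Take an $n\times n$ lattice with spacing $\ell>2\kappa r$ and common horizontal velocity $v/\Lambda$. It belongs to $\mathcal V(\kappa,\Lambda)$. By time $v/(a\Lambda)$, each agent has advanced at least $v^2/(2a\Lambda^2)$ and has swept an area of at least $rv^2/(a\Lambda^2)$. The swept regions are disjoint and lie in a square of side $n\ell+O(1)$. Letting $n\to\infty$ gives $\ell^2\geq r^2s/\Lambda^2$.
\end{proof}

\section{Decentralized Contingency Formulation}
\label{sec:upper}

Fix $\Lambda>1$ and choose units with $r=a=1$, so that $v=\sqrt s$. Constants denoted by $C$ depend only on $\Lambda$. Set
\begin{align*}
\nu&:=(1-1/\Lambda)/3, & T&:=v/\nu, & W&:=10vT,\\
w&:=C_1\ln s, & \tau&:=\sqrt{8w/\nu}, & C_0&:=2+4/\nu,\\
\kappa&:=C_2(s\ln s)^{1/4}, & t_0&:=\sqrt\kappa/2, & n_1&:=\lceil T/\tau\rceil .
\end{align*}
First $C_1$, then $C_2$, and then $s$ are taken sufficiently large. Let $S$ be the $C^1$ function that equals $0$ for $t\leq0$ and $1$ for $t\geq1$, with $S''=4$ on $(0,\frac12)$ and $S''=-4$ on $(\frac12,1)$. A \emph{slot} is an interval $[n\tau,(n+1)\tau]$ with $n\tau\geq t_0$ and $n<n_1$.

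The maneuver is computed at $t=0$ from a state in $\mathcal V(\kappa,\Lambda)$. Every selection below is made by a fixed rule from the states involved. Agents that see those states therefore obtain the same result.

\subsection{Cell Plans}

Partition the plane into square cells of side $W$, and assign each agent to its initial cell. The agents of one cell admit a benchmark motion, because the whole team does. Select one and slow it to rest by the time change $t\mapsto t-t^2/(2T)$, $t\leq T$. The resulting paths $q_i$ satisfy $\|\ddot q_i\|\leq1/\Lambda+\nu$. They are $2\kappa$-separated within each cell, but paths from different cells may collide.

\subsection{Offsets}

Each cell selects vectors $\delta_i$ with $\|\delta_i\|\leq\nu\kappa/16$ and sets
\[
y_i(t):=q_i(t)+S(t/t_0)\,\delta_i .
\]
A \emph{probe} of the cell is an affine path on one slot. It starts at a point of $w\mathbb Z^2$ within $3W$ of the cell, and its velocity lies in $(w/\tau)\mathbb Z^2$ and has norm at most $2v$. A path \emph{meets} a probe if the two are within $(C_0+3)w$ at some time of the slot. The offsets are selected such that
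\begin{equation}
\text{each probe is met by at most }6\ln s\text{ paths }y_i\text{ of the cell}.
\label{eq:sparse}
\end{equation}

\subsection{Swerves}

Give the cells four colors according to the parities of their coordinates. Order the agents by color, and within a cell by initial position. In this order, agent $i$ selects $\eta_1,\ldots,\eta_{n_1}$ in the unit disc. With $\eta_0:=0$, its final path is
\begin{equation}
p_i(t):=y_i(t)+w\sum_{n=0}^{n_1-1}S(t/\tau-n)\,(\eta_{n+1}-\eta_n).
\label{eq:swerve}
\end{equation}
The selection must avoid, on every slot, all earlier agents of the same cell and of the eight adjacent cells.

\section{Hard-State Construction}
\label{sec:hard}

Fix $\Lambda\geq1$ and put $\mu:=1/(40\Lambda)$ and $b:=\lceil300/\mu\rceil$. The construction has two integer parameters. The first, $k$, is large in terms of $\Lambda$, and $\Omega:=k^4$. The second, $D$, is a multiple of $\Omega^4$ that is large in terms of $\Lambda$ and $k$. Constants denoted by $C$ depend on neither $k$ nor $D$. Units of length and time are now chosen such that
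\[
r=1/D,\qquad a=1/20 .
\]

The team consists of long vertical columns of agents with unit spacing. The columns of \emph{runners} move quickly to the right. Near $t=1$, they pass through the columns of \emph{gates}, which slide vertically. The passage is so short that an agent can influence it essentially only through its vertical deviation at $t=1$. The vertical gap at a passage is the sum of a coarse term, which encodes constraints on these deviations, and a fine term, which prevents small agents from slipping through.

\subsection{Roles}

A runner has a role $\rho\in\{1,2\}$, and a gate has a role $\gamma\in\{1,2,+,-\}$. The intended values of the gate deviation minus the runner deviation are
\begin{align*}
A_{11}&=A_{22}=A_{1+}=A_{1-}=\{0\},\\
A_{12}&=A_{21}=\{-\mu,\mu\},\quad A_{2+}=\{-\mu\},\quad A_{2-}=\{\mu\}.
\end{align*}
Hence role $2$ should pass either above or below role $1$, and gates of role $+$ or $-$ force that choice.

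For each pair of roles, fix a smooth probability density $\psi_{\rho\gamma}$ that is
\begin{align*}
&\text{supported in }\{|z|\leq\tfrac14,\ \dist(z,A_{\rho\gamma})\geq\tfrac{\mu}{20}\},\\
&\text{positive on }\{|z|\leq\tfrac18,\ \dist(z,A_{\rho\gamma})\geq\tfrac{\mu}{10}\}.
\end{align*}
Let $\varphi_{\rho\gamma}(\omega):=\int\psi_{\rho\gamma}(z)e(\omega z)\,dz$.

\subsection{Coarse Term}

Using quantiles, choose $N\geq\Omega^4$ and points $z_{\rho\gamma}(1),\ldots,z_{\rho\gamma}(N)$ in the support of $\psi_{\rho\gamma}$ such that
\begin{equation}
|\E_m\,e(\omega z_{\rho\gamma}(m))-\varphi_{\rho\gamma}(\omega)|\leq\Omega^{-2},\qquad|\omega|\leq\Omega .
\label{eq:quant}
\end{equation}
A runner carries a label $\pi\in(\mathbb Z_1^N)^N$, and a gate carries a label $l\in\mathbb Z_1^N$. Put $q:=(\Omega^4)!$ and fix $4N$ rationally independent reals $\zeta_{\gamma l}$. By Kronecker's theorem, the line $\{(\xi\zeta_{\gamma l})_{\gamma,l}:\xi\in\mathbb R\}$ is dense in $(\mathbb R/q\mathbb Z)^{4N}$. Hence there are distinct reals $\xi_{\rho\pi}$ with
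\begin{equation}
\dist\big(\xi_{\rho\pi}\zeta_{\gamma l}-z_{\rho\gamma}(\pi_l),\,q\mathbb Z\big)\leq\frac{\mu}{100\,\Omega^{3}}
\label{eq:kron}
\end{equation}
for all $\rho,\pi,\gamma,l$. None of these quantities depends on $D$.

\subsection{Fine Term}

Runners also carry digits $c=(c_0,c_1,c_2)$, and gates carry digits $d=(d_0,d_1,d_2)$, all in $\mathbb Z_0^{D-1}$. With $B:=bD^2$, define
\begin{align*}
\theta_c&:=c_0B^{-1}+c_1B^{-2}+c_2B^{-3},\\
\beta_d&:=d_0+d_1B+d_2B^2,\\
n(c,d)&:=c_0d_1+c_1d_2+Bc_0d_2,\\
g(c,d)&:=n(c,d)+c^\top d/B .
\end{align*}
Expanding the product and setting $P:=2BD^2$ gives
\begin{equation}
\begin{aligned}
&|\theta_c\beta_d-g|\leq3D^2/B^2, && 0\leq\theta_c\leq2/(bD),\\
&0\leq g-n\leq\mu/100, && n\in\mathbb Z_0^P .
\end{aligned}
\label{eq:fine}
\end{equation}

\subsection{Initial States}

Number the pairs $(\gamma,l)$ by $\iota(\gamma,l)\in\mathbb Z_0^{4N-1}$, and put
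\[
L:=D^5\xi_{\rho\pi}+c_0+c_1D+c_2D^2,\quad X:=4N\beta_d+\iota(\gamma,l).
\]
Different runner columns $(\rho,\pi,c)$ have values of $L$ at least $1$ apart. The same holds for $X$ and gate columns $(\gamma,l,d)$. There is a constant $C_3=C_3(\Lambda,k)$ with $|L|+|X|\leq C_3D^5$. Set $V:=2C_3D^6$ and assume
\begin{equation}
v/\Lambda\geq2V .
\label{eq:speed}
\end{equation}

An agent is specified by its column and an integer \emph{height}. The runner $(\rho,\pi,c,h)$ starts in the state attained at $t=0$ by the coasting path
\[
\Big(V(t-1)-L,\ \ h+\tfrac{\theta_c}{4N}\big(V(t-1)-L\big)\Big).
\]
The gate $(\gamma,l,d,h')$ starts on the coasting path
\[
\Big(X,\ \ h'-D^{-5}\zeta_{\gamma l}\big(V(t-1)-X\big)\Big).
\]
A \emph{team} is a finite set of these agents.

In an admissible motion, the deviation of an agent from its coasting path has norm at most $t^2/40$ and speed at most $t/20$. Its vertical component at $t=1$ is denoted by $o$ for a runner and by $o'$ for a gate. For a runner and a gate, define
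\begin{equation}
G:=h-h'+g(c,d)+\xi_{\rho\pi}\zeta_{\gamma l}+o-o' .
\label{eq:gap}
\end{equation}

\section{Closed-loop Guarantees and Limitations}

\subsection{Feasibility and Collision Avoidance}

This subsection uses the notation of Section~\ref{sec:upper}. The offset and the swerve each add at most $\nu$ to the acceleration and $O(\sqrt\kappa)$ to the speed. Hence every path \eqref{eq:swerve} is admissible for large $s$, and it stays within $W/5$ of its starting point.

\begin{lemma}[Feasibility of the offsets]
\label{lem:offsets}
Every cell admits offsets satisfying \eqref{eq:sparse}.
\end{lemma}

\begin{proof}
Choose the $\delta_i$ independently and uniformly in their disc, and fix a probe $z$. On its slot, $q_i-z$ stays within $\tau^2/2\leq Cw$ of a line. The probability that $y_i$ meets $z$ is therefore at most $Cw/\kappa$.

This probability is zero unless $q_i$ comes within $\kappa$ of $z$. In that case, $\|q_i-z\|\leq4\kappa$ at one of at most $1+v\tau/\kappa$ fixed times spaced $\kappa/v$ apart. By separation, this holds for at most $C$ agents at each time. The expected number of meetings is thus at most
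\[
C\,(1+v\tau/\kappa)\,w/\kappa\leq\ln s
\]
if $C_2$ is large in terms of $C_1$. By Markov's inequality for the exponential of this number, it exceeds $6\ln s$ with probability at most $s^{\exp(1)-7}<s^{-4}$. There are at most $Cs^{7/2}$ probes, so a union bound completes the proof.
\end{proof}

\begin{lemma}[Feasibility of the swerves]
\label{lem:swerves}
Whatever the earlier agents have selected, agent $i$ has a valid selection.
\end{lemma}

\begin{proof}
Choose the $\eta_n$ independently and uniformly, and fix a slot. The path $y_i$ stays within $C_0w$ of a probe of each of the nine cells concerned. By \eqref{eq:sparse}, at most $54\ln s$ of their paths $y_j$ come within $3w$ of $y_i$. Swerves have norm at most $w$, so no other agent of these cells can collide with $i$ on the slot.

Fix an earlier agent $j$ and one half of the slot. One of the two vectors that affect the slot, say $\eta$, has a weight $m(t)\in[\frac12,1]$ on this half, with $|\dot m|\leq2/\tau$. Given the other vector,
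\[
p_i-p_j=z(t)+w\,m(t)\eta,\qquad\|\ddot z\|\leq2 .
\]
A collision requires a time at which $\|z\|\leq2w$ and $\eta$ is within $4/w$ of $-z/(wm)$.

Between the first and last times with $\|z\|\leq2w$, the curve $z$ has length at most $Cw$. Indeed, if $\|\dot z\|\leq6\tau$ throughout, the length is at most $6\tau^2$. Otherwise, since $\dot z$ varies by at most $2\tau$, its component in a fixed direction is always at least $\|\dot z\|/2$, and the length is at most $8w$. Consequently, $-z/(wm)$ has length at most $C$ on this interval, and the collision probability is at most $C/w$.

For large $C_1$, the probability of any collision on the slot is thus at most $1/9$. This event is independent of the events of all other slots except the two adjacent ones. The local lemma states that finitely many events of probability at most $p$, each independent of all but $\Delta$ others, can all be avoided if $\exp(1)\,p\,(\Delta+1)\leq1$ \cite{Alon}. It applies with $p=1/9$ and $\Delta=2$.
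\end{proof}

\begin{theorem}[Achievable conservatism]
\label{thm:upper}
For every $\Lambda>1$, there is $C_\Lambda$ such that the following holds for $s\geq C_\Lambda$ and $\kappa\geq C_\Lambda(s\ln s)^{1/4}$. A deterministic state-only controller with range $C_\Lambda v^2/a$, using a common frame and starting time, is safe on $\mathcal V(\kappa,\Lambda)$ and brings all agents to rest by time $C_\Lambda v/a$.
\end{theorem}

\begin{proof}
Since $\mathcal V$ shrinks as $\kappa$ grows, it suffices to treat the value of $\kappa$ in Section~\ref{sec:upper}. By Lemmas~\ref{lem:offsets} and~\ref{lem:swerves}, the maneuver is well defined. Agents from distinct nonadjacent cells never meet, and adjacent cells have different colors. Hence no collision occurs on a slot. After the last slot, all agents are at rest.

Before the first slot, $t\leq t_0+\tau\leq\frac23\sqrt\kappa$. Each agent is then within $t^2\leq4\kappa/9$ of its position in a benchmark motion of the whole team. All distances therefore exceed $\kappa>2$.

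The paths of a cell depend only on its own states and on the paths of adjacent cells of lower color. They are thus determined by the states at most three cells away, all of which lie within the range $6W$.
\end{proof}

\subsection{Solidity of Sparse Streams}

From here on, the notation of Section~\ref{sec:hard} is used.

\begin{lemma}[Passing geometry]
\label{lem:geom}
\begin{itemize}
\item[(i)] In every admissible collision-free motion of a team, $|G|>1/D$ for each runner and each gate.
\item[(ii)] A team that does not contain gates of both roles $+$ and $-$ starts in $\mathcal V(\mu D/200,\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
The coasting abscissae of a runner and a gate agree at $t_1:=1+(X+L)/V$, and $|t_1-1|\leq1/(2D)$. At that time, the coasting ordinates differ by
\[
h-h'+\theta_cX/(4N)+D^{-5}\zeta_{\gamma l}L .
\]
By \eqref{eq:fine}, this is within $2/(bD)+o(1/D)$ of the sum of the first four terms of \eqref{eq:gap}. For $|t-t_1|\leq1/V$, it changes by at most another $2/(bD)+o(1/D)$. At these times, each deviation is within $1/(10D)$ of its value at $t=1$. Hence the actual ordinates differ by $G$ up to an error below $1/D$.

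The actual abscissae coincide at one of these times, because the coasting difference runs from $-1$ to $1$ and the deviations are below $1/10$. If $|G|\leq1/D$, the distance is then below $2/D=2r$. This proves (i).

For (ii), let $\varsigma\in\{+,-\}$ be such that no gate has role $-\varsigma$. All runners and gates of role $2$ apply the vertical acceleration $2\varsigma\mu=\varsigma a/\Lambda$ on $[0,1]$. All other inputs are zero. The speeds are at most $2V\leq v/\Lambda$, and $o'-o\in A_{\rho\gamma}$ for every pair.

Two runners stay at distance at least $1$, and so do two gates. The same holds for a runner and a gate when $|t-t_1|\geq1/V$. By \eqref{eq:kron}, \eqref{eq:fine}, and the support of $\psi_{\rho\gamma}$,
\[
|G|\geq\dz{G}\geq\frac\mu{20}-\frac{2\mu}{100}.
\]
For large $D$, all distances therefore exceed $\mu/100=2r\cdot\mu D/200$.
\end{proof}

For an $m\times m'$ matrix $A$, let $\lambda[A]:=\|A\|/\sqrt{mm'}$. Equivalently, $\lambda[A]$ is the best constant in
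\begin{equation}
|\E_{i,j}A_{ij}F_iF'_j|\leq\lambda[A]\,(\E_i|F_i|^2)^{1/2}(\E_j|F'_j|^2)^{1/2}.
\label{eq:bilinear}
\end{equation}
This norm is at most the largest modulus of an entry, and it is multiplicative under tensor products. It is unchanged when rows or columns are multiplied by numbers of modulus one. If the rows and columns are partitioned, it is at most the largest value of $\lambda$ on a block, by Cauchy--Schwarz.

Two forms of the large sieve inequality are used \cite{Montgomery,MV}. If the reals $t_m$ are $\delta$-separated modulo $1$, then the matrix $(e(t_mx))_{m,\,0\leq x<D}$ has squared norm at most $D+1/\delta$. If $J$ reals $t_m$ are $\delta$-separated, then the integral of $|\sum_me(\omega t_m)|^2$ over a unit interval is at most $(1+1/\delta)J$.

\begin{lemma}[Matrix estimates]
\label{lem:matrix}
For the matrices indexed by $c$ and $d$, the following hold.
\begin{itemize}
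\item[(i)] $\lambda[e(\omega g)]\leq(2b/|\omega|)^{3/2}$ for $0<|\omega|\leq D$.
\item[(ii)] If $\dz{m\omega}\geq\alpha>0$ for all integers $1\leq m<\Omega^4$, then $\lambda[e(\omega g)]^2\leq\Omega^{-4}+1/(2\alpha D)$.
\item[(iii)] $1-\lambda[e(\omega n)]\geq C^{-1}\min\{1,P^2\dz{\omega}^2\}$ for all $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda_0(\omega)$ be the value of $\lambda$ on the matrix $(e(\omega xy))_{0\leq x,y<D}$.

(i) The large sieve with $\delta=|\omega|/B$ gives
\[
\lambda_0(\omega/B)^2\leq1/D+b/|\omega|\leq2b/|\omega| .
\]
Apply $e(\omega g)$ to a function of $d$ in three stages. First, sum over $d_0$ against $e(\omega c_0d_0/B)$. Second, multiply by $e(\omega c_0d_1)$ and sum over $d_1$ against $e(\omega c_1d_1/B)$. Third, multiply by $e(\omega(c_1+Bc_0)d_2)$ and sum over $d_2$ against $e(\omega c_2d_2/B)$. The multiplications are unitary, so $\lambda[e(\omega g)]\leq\lambda_0(\omega/B)^3$.

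(ii) Fixing all digits except $c_0$ and $d_1$ gives $\lambda[e(\omega g)]\leq\lambda_0(\omega)$. Split the rows of $(e(\omega xy))$ into blocks of $\Omega^4$ consecutive rows. The Gram matrix of a block has diagonal entries $D$. Its other entries are geometric sums of modulus at most $1/(2\alpha)$. Its norm is thus at most $D+\Omega^4/(2\alpha)$, and division by $\Omega^4D$ gives the claim.

(iii) The trace of the squared Gram matrix gives
\[
\lambda_0(\omega)^4\leq\E_{x,x'}|\E_y\,e(\omega(x-x')y)|^2 .
\]
The geometric sum satisfies $1-|\E_ye(ty)|^2\geq C^{-1}\min\{1,D^2\dz{t}^2\}$. If $\dz{\omega}\leq1/(2D)$, a fixed positive fraction of the pairs $x,x'$ has $\dz{\omega(x-x')}\geq D\dz{\omega}/4$. Otherwise, one of any two consecutive values of $x$ has $\dz{\omega(x-x')}\geq1/(4D)$. In both cases,
\begin{equation}
1-\lambda_0(\omega)\geq C^{-1}\min\{1,D^4\dz{\omega}^2\}.
\label{eq:gap0}
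\end{equation}
Fixing all digits except $(c_0,d_1)$, or except $(c_0,d_2)$, shows that $\lambda[e(\omega n)]\leq\min\{\lambda_0(\omega),\lambda_0(B\omega)\}$. If $\dz{\omega}\geq1/(2B)$, apply \eqref{eq:gap0} to $\omega$ and use $B=bD^2$. Otherwise, apply it to $B\omega$ and use $\dz{B\omega}=B\dz{\omega}$.
\end{proof}

A \emph{runner site} is a triple $(\pi,c,h)$, and a \emph{gate site} is a triple $(l,d,h')$. A site and a role together specify an agent. Two such sites form a \emph{link} if $h'=h+n(c,d)$. A link is \emph{bad} for $(\rho,\gamma)$ if its runner of role $\rho$ and its gate of role $\gamma$ satisfy
\[
\dist(o'-o,A_{\rho\gamma})\geq\mu/5 .
\]
The next lemma is the central step. Although the radius $1/D$ tends to zero, collision avoidance enforces constraints whose tolerance does not depend on $D$.

\begin{lemma}[Solidity]
\label{lem:solid}
Fix roles $\rho,\gamma$ and a set $J$ of $P$ consecutive integers. Suppose that a team contains all runners of role $\rho$ with heights in $J$ and all gates of role $\gamma$ with heights in $J':=J+\mathbb Z_0^P$. In every admissible collision-free motion, at most a fraction $Ck^{-2}$ of the links with $h\in J$ is bad for $(\rho,\gamma)$.
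\end{lemma}

\begin{proof}
Drop the indices $\rho,\gamma$, and write $y:=h-h'+g+o-o'$, so that $G=y+\xi_\pi\zeta_l$. The classical kernel
\[
K(x):=\frac{\operatorname{sinc}^2x}{1-x^2},
\]
with the normalized sinc function, is integrable and nonpositive for $|x|\geq1$. Its Fourier transform $\hat K$ is continuous, vanishes outside $[-1,1]$, and has $\hat K(0)=1$. Define
\[
\Sigma_\psi:=\E\sum_{h,h'}\psi(-y),\qquad
\Sigma_K:=\E\sum_{h,h'}DK(DG),
\]
where $\E$ is over $\pi,c,l,d$ and the sums are over $J\times J'$.

By Lemma~\ref{lem:geom}(i), $\Sigma_K\leq0$. On a link, $-y=o'-o-(g-n)$. On a bad link, therefore, $|y|\leq1/8$ and $\dist(-y,A)\geq\mu/10$, so $\psi(-y)\geq C^{-1}$. Since $\psi\geq0$, it suffices to prove
\begin{equation}
|\Sigma_\psi-\Sigma_K|\leq CP\,\Omega^{-1/2}.
\label{eq:goal}
\end{equation}

Put
\begin{align*}
F_{\pi c}(\omega)&:=\sum_{h\in J}e(\omega(h+o)),\\
F'_{ld}(\omega)&:=\sum_{h'\in J'}e(-\omega(h'+o')),\\
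\Theta_{\pi l}(\omega)&:=\varphi(\omega)-\hat K(\omega/D)\,e(\omega\xi_\pi\zeta_l).
\end{align*}
Fourier inversion yields
\[
\Sigma_\psi-\Sigma_K=\int\E\big[\Theta_{\pi l}\,e(\omega g(c,d))\,F_{\pi c}F'_{ld}\big]\,d\omega .
\]
The deviations are at most $1/40$, so the frequencies in each of the sums $F,F'$ are $\frac12$-separated. By the large sieve, $|F|^2$ and $|F'|^2$ have integral at most $6P$ over every unit interval. Applying \eqref{eq:bilinear} to the tensor product of $\Theta$ and $e(\omega g)$ gives
\begin{equation}
|\Sigma_\psi-\Sigma_K|\leq6P\sum_{m\in\mathbb Z}\ \sup_{\omega\in[m,m+1]}\lambda[\Theta]\,\lambda[e(\omega g)].
\label{eq:sum}
\end{equation}

For $|\omega|\geq\Omega$, the product in \eqref{eq:sum} is at most $C|\omega|^{-3/2}$. This follows from Lemma~\ref{lem:matrix}(i) if $|\omega|\leq D$, and from $|\varphi(\omega)|\leq C\omega^{-2}$ otherwise. These intervals contribute at most $C\Omega^{-1/2}$ to the sum.

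It remains to show that the product is at most $C\Omega^{-2}$ for $|\omega|\leq\Omega$, since there are $2\Omega$ such intervals. By \eqref{eq:kron}, $\xi_\pi\zeta_l$ is within $\Omega^{-3}$ of $z(\pi_l)+qm_{\pi l}$ for some integers $m_{\pi l}$. Choose $\alpha>0$, independent of $D$, such that $\alpha q|m_{\pi l}|\leq\Omega^{-2}$ for all $\pi,l$.

If $\omega$ satisfies the hypothesis of Lemma~\ref{lem:matrix}(ii), then $\lambda[e(\omega g)]\leq2\Omega^{-2}$ for large $D$, and $\lambda[\Theta]\leq C$.

Otherwise, $\dz{q\omega}\leq q\alpha$, because every integer $1\leq m<\Omega^4$ divides $q$. Hence
\[
|e(\omega\xi_\pi\zeta_l)-e(\omega z(\pi_l))|\leq C\Omega^{-2}.
\]
Moreover, $|\hat K(\omega/D)-1|\leq\Omega^{-2}$ for large $D$. By \eqref{eq:quant}, each entry of $\Theta$ is then within $C\Omega^{-2}$ of
\[
\E_m\,e(\omega z(m))-e(\omega z(\pi_l)).
\]
The $N$ columns of this matrix are orthogonal, because the coordinates of a uniform label $\pi$ are independent. Each column has mean square at most $1$. Its value of $\lambda$ is thus at most $N^{-1/2}\leq\Omega^{-2}$. Hence $\lambda[\Theta]\leq C\Omega^{-2}$, which completes the proof of \eqref{eq:goal}.
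\end{proof}

\subsection{Propagation of the Passing Decision}

Give a site the \emph{sign} $+1$ if its agent of role $2$ has a larger vertical deviation at $t=1$ than its agent of role $1$, and $-1$ otherwise. Lemma~\ref{lem:solid} permits a few bad links at every height. The next lemma shows that their effect cannot accumulate along the columns.

For a multiple $H\geq4kP$ of $P$, let $\mathcal T_H$ be the team of all runners and all gates of roles $1$ and $2$ with heights in $[-2H,2H]$. Let $\mathcal W_m$ be the set of runner sites with heights in $[mP,(m+2)P)$. Let $\mathcal G_m^\varsigma$ be the set of gates of role $\varsigma\in\{+,-\}$ with heights in $[mP,(m+3)P)$.

\begin{lemma}[Propagation]
\label{lem:prop}
Consider an admissible collision-free motion of a team containing $\mathcal T_H$. There is one sign $\sigma^*$ that is carried by more than $90\%$ of the sites of $\mathcal W_m$ for every $m\in\mathbb Z_0^{H/P}$. If the team also contains $\mathcal G_m^\varsigma$ for some such $m$, then $\sigma^*=\varsigma$.
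\end{lemma}

\begin{proof}
Suppose that a link is bad for none of $(1,1)$, $(2,2)$, and $(1,2)$. With roles as subscripts,
\[
|o'_1-o_1|<\tfrac\mu5,\quad|o'_2-o_2|<\tfrac\mu5,\quad|o'_2-o_1|>\tfrac{4\mu}5 .
\]
Both of its sites then have the sign of $o'_2-o_1$. By Lemma~\ref{lem:solid}, the signs thus disagree on at most a fraction $Ck^{-2}$ of the links in each block of $P$ heights considered below.

Fix $m$. Let $\chi$ be $1$ within distance $kP$ of $mP$, zero beyond distance $2kP$, and linear in between. Write $i=(\pi,c)$, $j=(l,d)$, and $n_{ij}=n(c,d)$. Let $f(i,h)$ and $f'(j,h')$ be the signs of the sites multiplied by $\chi(h)$ and $\chi(h')$, extended by zero. Along a link, $\chi$ changes by at most $1/k$. Therefore,
\[
\mathcal E:=\E_{i,j}\sum_h|f(i,h)-f'(j,h+n_{ij})|^2\leq CP/k .
\]
Let $\hat f_i(\omega):=\sum_hf(i,h)e(\omega h)$. Parseval's identity and \eqref{eq:bilinear} give
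\[
\mathcal E\geq\int_0^1\big(1-\lambda[e(\omega n)]\big)\,\E_i|\hat f_i(\omega)|^2\,d\omega .
\]
For an integer $|x|\leq3P$, one has $|e(\omega x)-1|^2\leq C\min\{1,P^2\dz{\omega}^2\}$. Lemma~\ref{lem:matrix}(iii) then yields
\begin{equation}
\E_i\sum_h|f(i,h+x)-f(i,h)|^2\leq CP/k .
\label{eq:shift}
\end{equation}

Choose sites $(i,h)$ and $(i',h'')$ of $\mathcal W_m$ and an index $j$ independently and uniformly. Consider the sequence of sites
\[
(i,h),\quad(j,h+n_{ij}),\quad(i',h+n_{ij}-n_{i'j}),\quad(i',h''),
\]
on all of which $\chi=1$. Each of the first two steps follows a link and changes the sign with probability at most $\mathcal E/P$. Given $i,i',j$, the last two heights are independent, uniform on $2P$ values, and at most $3P$ apart. Summing \eqref{eq:shift} over $x$ and dividing by $4P^2$ bounds the probability of a change in the last step by $C/k$.

Hence two random sites of $\mathcal W_m$ have different signs with probability at most $C/k$. For large $k$, one sign is therefore carried by more than $90\%$ of $\mathcal W_m$. The sets $\mathcal W_m$ and $\mathcal W_{m+1}$ share half of their sites, so this sign does not depend on $m$.

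Finally, suppose that $\mathcal G_m^\varsigma$ is present. If a link is bad for neither $(1,\varsigma)$ nor $(2,\varsigma)$, then $|o_2-o_1-\varsigma\mu|<2\mu/5$, so its runner site has sign $\varsigma$. By Lemma~\ref{lem:solid}, all but a fraction $Ck^{-2}$ of the sites of $\mathcal W_m$ have such a link.
\end{proof}

\subsection{Unavoidable Conservatism}

\begin{theorem}[No finite range suffices]
\label{thm:lower}
For every $\Lambda\geq1$, there is $C_\Lambda$ such that the following holds for $s\geq C_\Lambda$ and $\kappa\leq s^{1/13}/C_\Lambda$. For every $R<\infty$ and $T_s>0$, there are two states in $\mathcal V(\kappa,\Lambda)$ such that no controller satisfying Assumption~\ref{ass:info} is safe on both. For fixed $r,v,a,\Lambda,T_s$, they have $O(1+R)$ agents.
\end{theorem}

\begin{proof}
Fix $k$ as required in Lemma~\ref{lem:prop}. In the chosen units, $v^2=s/(20D)$, so \eqref{eq:speed} is equivalent to
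\[
s\geq320\,\Lambda^2C_3^2\,D^{13}.
\]
Take the largest multiple $D$ of $\Omega^4$ with this property. For large $C_\Lambda$, it is as large as the construction requires, and $\mu D/200\geq\kappa$. By Lemma~\ref{lem:geom}(ii), both teams
\[
\mathcal T_H\cup\mathcal G_0^+\qquad\text{and}\qquad\mathcal T_H\cup\mathcal G_0^-
\]
start in $\mathcal V(\kappa,\Lambda)$. They have the same size. Give the agents of $\mathcal T_H$ the same identifiers and initial memories in both.

Two agents that sense each other during $[0,1]$ start within $R+2v$ of each other. By induction over the sampling instants, an agent therefore moves identically on $[0,1]$ in the two closed loops if it starts farther than
\begin{equation}
(R+2v)(1+1/T_s)
\label{eq:cone}
\end{equation}
from all gates of $\mathcal G_0^+\cup\mathcal G_0^-$. The runners of $\mathcal W_{H/P}$ start at distance at least $H-C'$ from these gates, where $C'$ does not depend on $H$. Choose $H=O(1+R)$ such that this exceeds \eqref{eq:cone}.

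Every site of $\mathcal W_{H/P}$ then has the same sign in both closed loops. If both were admissible and collision-free, Lemma~\ref{lem:prop} would make the majority sign $+1$ in the first and $-1$ in the second. This is a contradiction.
\end{proof}

In particular, if the range is allowed to depend on the team size, safety at this clearance requires it to grow at least linearly in $M$.

The hard states also lie on trajectories from rest, so a filter cannot exclude them without cost. A \emph{finite-range safety filter} is a controller as in Assumption~\ref{ass:info} in which each agent also receives its own nominal input for the current period.

\begin{corollary}[Safety filters]
\label{cor:filter}
Let $s,\kappa,\Lambda$ be as in Theorem~\ref{thm:lower}. Consider a finite-range safety filter that is safe, for all nominal inputs, from all states at rest with distances above $2\kappa r$. There is a benchmark motion from rest to rest whose inputs the filter modifies.
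\end{corollary}

\begin{proof}
Extend the two motions from Lemma~\ref{lem:geom}(ii) to negative times by coasting. The distance bounds in that proof remain valid. For $t\leq0$ and $t\geq2$, all agents move on straight lines. A slow common change of time on these intervals therefore gives benchmark motions from rest to rest. An initial waiting period makes the hard states occur at a sampling instant. The duration of the approach does not depend on $H$, and the agents of $\mathcal T_H$ have the same nominal inputs on both approaches.

If the filter modifies neither approach, both hard states are reached. Set all later nominal inputs to zero. The proof of Theorem~\ref{thm:lower}, with \eqref{eq:cone} enlarged to account for the approach, gives a contradiction for large $H$.
\end{proof}

\begin{corollary}[Local tests of viability]
\label{cor:test}
Let $s,\kappa,\Lambda$ be as in Theorem~\ref{thm:lower}. For every $R$, there is a state outside $\mathcal V(1,1)$ in which every subteam of diameter at most $R$ belongs to $\mathcal V(\kappa,\Lambda)$.
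\end{corollary}

\begin{proof}
By Lemma~\ref{lem:prop}, the team $\mathcal T_H\cup\mathcal G_0^+\cup\mathcal G_{H/P}^-$ has no admissible collision-free motion. For large $H$, no subteam of diameter at most $R$ contains gates of both roles $+$ and $-$. Lemma~\ref{lem:geom}(ii) applies to each of them.
\end{proof}

\begin{remark}[Randomization]
Place $m$ copies of the construction far apart, and let their benchmark motions end at rest. Choosing the role $+$ or $-$ in each copy gives $2^m$ states in $\mathcal V(\kappa,\Lambda)$. For any fixed values of all random seeds, the signs in the $m$ copies of $\mathcal W_{H/P}$ do not depend on these choices. The controller is then safe on at most one of the states. Hence a randomized controller, even with a shared seed, succeeds with probability at most $2^{-m}$ on one of them.
\end{remark}

\section{Conclusion and Discussion}

For planar double integrators, fixed $\Lambda>1$, and large $s$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
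\[
C_\Lambda^{-1}\,s^{1/13}\leq\kappa^*\leq C_\Lambda\,(s\ln s)^{1/4}.
\]
Disjoint safe sets require a factor of order at least $s^{1/2}$, so part of their conservatism can be removed without communication and with a range of the same order. A polynomial part is caused by finite sensing itself. It persists for every fixed range, with unlimited local messages, and with actuators that are stronger by any constant factor.

The constants in the lower bound are very large, and the hard states are carefully arranged. The result therefore limits guarantees that hold for all teams and says nothing about typical traffic. The upper bound concerns a simultaneously started contingency maneuver. It provides neither an efficient algorithm nor a filter with local activation. Open problems include the exact exponent, the corresponding bounds in three dimensions, and a recursively feasible MPC scheme that attains the exponent $1/4$.

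\end{document}
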